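# Lower bounds on the importance sampling parameter search for Lévy processes with two-sided jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many simulation runs are needed to find an Esscher parameter whose importance sampling second moment is within a constant factor of the minimum, in the worst case over events of probability at least $p=e^{-L}$. The underlying pure-jump Lévy process has iid components, jumps of both signs, and exponential moments near the origin. For procedures that simulate under the original measure, such as Kawai's stochastic approximation algorithms, this number is never bounded by a power of $1/p$. If all exponential moments are finite, its logarithm is at least $(2-o(1))L\ln L/\ln\ln L$ along a sequence $p\downarrow0$, and the constant $2$ is best possible. For symmetric Lévy measures we determine two further exponents, as upper limits in general. In dimension one, a budget of $p^{-A}$ runs, $A\ge2$, loses a factor $p^{-2A/(A+1)^2}$ in the second moment. If the simulated paths may be chosen freely, the optimal cost is $p^{-2}$, and it is attained by simulating under the reversed tilt.

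*Keywords:* Esscher transform, importance sampling, Lévy process, minimax lower bound, rare event, stochastic approximation.

*2020 Mathematics Subject Classification:* 65C05, 60G51, 62C20, 62L20.

## 1 Introduction

Importance sampling by the Esscher transform requires a choice of the tilting parameter. Following the Gaussian work of Su and Fu [18] and Arouna [3], Kawai [13] proposed to make this choice for pure-jump Lévy processes by stochastic approximation. His algorithms simulate the process under the original measure and use the payoff only through its simulated values. They are constrained or unconstrained according to the exponential moments of the Lévy measure, and the theorems of [13] concern their almost sure convergence.

As Ben Alaya, Hajji and Kebaier [6] point out, [13] gives no rate. Central limit theorems are available for truncated stochastic approximation [14] and for empirical variance minimization [4, 12], and there are nonasymptotic bounds on a fixed compact parameter set [1, 16]. The constants in these results depend on the payoff or on the parameter set. They leave open how long a search must run when the event of interest is rare.

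We answer this question in the worst case, for processes with iid components, jumps of both signs, and exponential moments near the origin. This class contains both models used in [13]. Let $p=e^{-L}$. Let $N(p,K)$ be the least number of runs under the original measure with which some procedure brings the second moment within a factor $K$ of its minimum, for every event of probability at least $p$. For fixed $K>1$ we prove the following.

- $N(p,K)$ is never polynomially bounded in $1/p$. Hence no tuning or replacement of the algorithms of [13] that keeps their sampling measure has a polynomial convergence rate uniformly over indicator payoffs.
- If all exponential moments are finite, then $\ln N(p,K)\ge(2-o(1))L\ln L/\ln\ln L$ along a sequence, and the constant $2$ is attained. In the two models of [13], $\ln N(p,K)$ is of order $L^2$ and asymptotic to $4L\ln L/\ln\ln L$, respectively.
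- For every symmetric Lévy measure in dimension one, the loss with $p^{-A}$ runs, $A\geq2$, has upper exponent exactly $2A/(A+1)^2$.
- For symmetric Lévy measures, simulating under reversed tilts needs only $p^{-2-o(1)}$ runs, and no way of choosing the paths lowers the exponent $2$.

For Brownian motion $N(p,K)$ is polynomially bounded (Remark 2.5), so the obstruction is due to the jumps.

Several ingredients are known. Glasserman and Wang [9] showed that a neglected second route to a rare event can ruin an exponential tilt, and Arief et al. [2] stress that such a route may go undetected. Chatterjee and Diaconis [8] showed that the empirical variance is an unreliable diagnostic. The closest lower bound we know is due to Ben Gal [7], who proves by a two-point argument that certifying the variance of one given sampler with bounded weights can take order $p^{-2}$ observations. Our lower bounds also use Le Cam's two-point method, but they concern the choice of a parameter, for which no variance needs to be certified. Simulation under the reversed tilt was used by Lemaire and Pagès [15] to stabilize the Robbins-Monro recursion. What we add is its optimality.

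Section 2 defines the search problem and collects four lemmas. Section 3 contains the theorems, Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2 Preliminaries

We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbb 1_E]$, and $L:=\ln(1/p)$ throughout. Constants and $o(\cdot)$ terms may depend on the process and on fixed parameters, but never on the event $E$.

### 2.1 Esscher transform

Let $\{X_t:t\in[0,1]\}$ be a Lévy process in $\mathbb R^d$ without Gaussian part. Its components are iid with Lévy measure $\nu$ on $\mathbb R\setminus\{0\}$. A horizon $T$ is covered by replacing $\nu$ with $T\nu$. Let

$$\Lambda:=\Big\{\theta\in\mathbb R:\int_{|z|>1}e^{\theta z}\nu(dz)<\infty\Big\},$$

an interval with endpoints $-\alpha_-$ and $\alpha_+$. *We assume throughout that $\alpha_\pm\in(0,\infty]$ and that $\nu$ charges both half-lines.*

A drift does not affect the likelihood ratios below, so we take $\mathbb E[X_1]=0$. Let $Z$ be the first component of $X_1$, and put $v:=\int z^2\nu(dz)$ and $g(u):=e^u-1-u$. By Theorem 25.17 of Sato [17],

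$$\psi(\theta):=\ln\mathbb E[e^{\theta Z}]=\int g(\theta z)\,\nu(dz),\tag{2.1}$$

and this is finite exactly on $\Lambda$. The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. For $a,\theta>0$ we have $\psi(\theta)\ge\nu([a,\infty))g(a\theta)$, and similarly on the negative side. Therefore

$$|\theta|\le C\ln(2+\psi(\theta)).\tag{2.2}$$

We often use the Chernoff bound

$$\mathbb P(\theta Z\ge u)\le e^{\psi(\theta)-u}.\tag{2.3}$$

If $\nu$ is symmetric, then $\psi(\theta)=\int(\cosh\theta z-1)\nu(dz)$. The identity $\cosh u-1=\frac12e^{|u|}(1-e^{-|u|})^2$ and the power series of $\cosh$ give, for $0<s\le1$ and $u\ne0$,

$$s^2e^{-(1-s)|u|}\le\frac{\cosh su-1}{\cosh u-1}\le\min\{s^2,\,e^{-(1-s)|u|}\}.\tag{2.4}$$

The law of the path of the first component has at most one atom, namely the path without jumps. It is thus atomless on $\{|Z|\ge x\}$ for large $x$.

For $\lambda\in\Lambda^d$, put $\varphi(\lambda):=\sum_k\psi(\lambda_k)$. The Esscher transform $\mathbb Q_\lambda$ is defined by

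$$\frac{d\mathbb P}{d\mathbb Q_\lambda}=w_\lambda:=e^{-\langle\lambda,X_1\rangle+\varphi(\lambda)}.$$

For an event $E$, that is, a measurable set of paths, the estimator $w_\lambda\mathbb 1_E$ under $\mathbb Q_\lambda$ has second moment and variance

$$S_E(\lambda):=\mathbb E[w_\lambda;E],\qquad V_E(\lambda):=S_E(\lambda)-\mathbb P(E)^2.$$

The function $S_E$ is log-convex by the Hölder inequality, and $S_E\ge\mathbb P(E)^2$.

We call $\lambda$ *$K$-optimal* for $E$ if $S_E(\lambda)\le K\inf S_E$. This is implied by $V_E(\lambda)\le K\inf V_E$, so our lower bounds also hold for the variance. Conversely, it implies $V_E(\lambda)\le K\inf V_E+(K-1)\mathbb P(E)^2$.

### 2.2 Parameter searches

A *free search with $n$ runs* knows $\nu$, $p$ and $K$, but not $E$. It picks $n$ paths successively, each as a measurable function of a random seed and of the previous answers. For each path it is told whether the path lies in $E$. It then returns a parameter $\hat\lambda\in\Lambda^d$.

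The search is *plain* if its paths are an iid sample from $\mathbb P$, drawn as part of the seed. The algorithms (3.1) and (3.4) of [13] are plain searches whenever their initial point, step sizes and constraint sets are chosen without knowledge of $E$. So is empirical variance minimization based on a sample from $\mathbb P$.

A search is *$(p,K)$-reliable* if, for every $E$ with $\mathbb P(E)\ge p$, its output is $K$-optimal with probability at least $2/3$. Let $N(p,K)$ and $N^\circ(p,K)$ be the least number of runs of a reliable plain search and a reliable free search, respectively, with value $\infty$ if none exists. Both are nonincreasing in $p$ and $K$, and $N^\circ\le N$. Neither changes when $X$ is replaced by $-X$.

### 2.3 Two lemmas for lower bounds

**Lemma 2.1.** *Let $K>1$, $0<\tau<r$, $r\in\Lambda$, and $x,y>0$ with $\tau y\ge\ln(2K)$. Let $E_0\subseteq\{Z\ge x\}$ and $B\subseteq\{Z\le-y\}$ be events depending only on the first component, with $\mathbb P(E_0)\ge p$. Suppose that*

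$$(r-\tau)x>\psi(r)-\psi(\tau)+\ln K,\tag{2.5}$$

$$\mathbb E[e^{-\tau Z};B]>(2K)^{1+x/y}e^{-\tau x}\,\mathbb P(E_0).\tag{2.6}$$

*Then every $(p,K)$-reliable free search, applied to $E_0$, picks a path in $B$ with probability at least $1/3$. In particular, $N(p,K)\ge1/(3\mathbb P(B))$.*

*Proof.* We show that no parameter is $K$-optimal for both $E_0$ and $E_1:=E_0\cup B$. For these events, the coordinates $\lambda_2,\dots,\lambda_d$ only multiply the second moment by $\prod_{k\ge2}e^{\psi(\lambda_k)+\psi(-\lambda_k)}\ge1$. We may therefore take $d=1$.

Since $Z\ge x$ on $E_0$, (2.5) gives

$$S_{E_0}(\tau)\ge e^{\psi(\tau)-\psi(r)+(r-\tau)x}S_{E_0}(r)>KS_{E_0}(r).$$

By convexity, no $\lambda\le\tau$ is $K$-optimal for $E_0$.

Now let $\lambda>\tau$, so that $S_{E_1}(\lambda)\ge S_B(\tau)$. If $S_B(\tau)=\infty$, then $\lambda$ is not $K$-optimal for $E_1$, because $S_{E_1}(0)\le1$. Otherwise put $\sigma:=\tau-\ln(2K)/y\in[0,\tau)$. Then $S_B(\sigma)\le S_B(\tau)/(2K)$, and by (2.6),

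$$S_{E_0}(\sigma)\le e^{\psi(\tau)}(2K)^{x/y}e^{-\tau x}\mathbb P(E_0)<S_B(\tau)/(2K).$$

Hence $KS_{E_1}(\sigma)<S_{E_1}(\lambda)$, and again $\lambda$ is not $K$-optimal for $E_1$.

Apply a reliable search to $E_0$ and to $E_1$ with the same seed. With probability at least $1/3$ both executions succeed, and then their outputs differ. This can happen only if the execution on $E_0$ picks a path in $B$. For a plain search with $n$ runs, that has probability at most $n\mathbb P(B)$. □

Unless stated otherwise, we use this lemma with $E_0=\{Z\ge x\}$ and $B=\{Z\le-y\}$.

**Lemma 2.2.** *Let $a>0$, $\theta\ge0$, $k\in\mathbb N$, and $c_a:=v/a+\sqrt v$. Then*

$$\mathbb E[e^{\theta Z};Z\ge ka-c_a]\ge\frac12e^{-\theta c_a-v/a^2}\Big(\frac1k\int_{[a,\infty)}e^{\theta z}\nu(dz)\Big)^k.$$

*Proof.* Write $Z=Z'+J$, where $J$ is the sum of the jumps in $[a,\infty)$. The variable $Z'$ is independent of these jumps. It has mean at least $-v/a$ and variance at most $v$, so Cantelli's inequality gives $\mathbb P(Z'\ge-c_a)\ge1/2$. The expectation of $e^{\theta J}$ on the event of exactly $k$ such jumps is

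$$\frac{e^{-\nu([a,\infty))}}{k!}\Big(\int_{[a,\infty)}e^{\theta z}\nu(dz)\Big)^k.$$

Finally, $\nu([a,\infty))\le v/a^2$ and $k!\le k^k$. □

In particular, $\mathbb P(Z\ge x)>0$ for every $x$.

### 2.4 Two lemmas for upper bounds

In this subsection $\nu$ is symmetric, $p$ is small, $\mathbb P(E)\ge p$, and $S:=S_E$.

**Lemma 2.3.** *For $\lambda\in\Lambda^d$ and $0<s<1$,*

$$S(s\lambda)\le e^{(1-s)L-[s\varphi(\lambda)-\varphi(s\lambda)]}S(\lambda)\le p^{-(1-s)}S(\lambda).\tag{2.7}$$

*There is a constant $C_0$ such that each coordinate $\theta$ of a $2$-optimal parameter satisfies $\psi(\theta)\le m_p:=C_0L/\ln L$.*

*Proof.* By the Hölder inequality,

$$S(s\lambda)\le e^{\varphi(s\lambda)}\big(e^{-\varphi(\lambda)}S(\lambda)\big)^s\,\mathbb P(E)^{1-s}.$$

Since $\mathbb P(E)\le S(\lambda)/p$ and $\varphi(s\lambda)\le s\varphi(\lambda)$, this proves (2.7).

If $\lambda$ is $2$-optimal, then $S(\lambda)\le2S(s\lambda)$. Each coordinate $\theta$ therefore satisfies

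$$s\psi(\theta)-\psi(s\theta)\le(1-s)L+1.$$

Taking $s=1/2$ and using (2.4), we get $\psi(\theta)\le2L+4$. Thus $|\theta|=O(\ln L)$ by (2.2). Taking $s=1-1/\ln L$ and using (2.4) again, we get

$$(s-e^{-1/2})\int_{|\theta z|\ge\frac12\ln L}(\cosh\theta z-1)\,\nu(dz)\le\frac L{\ln L}+1.$$

The rest of the integral defining $\psi(\theta)$ is at most $v\theta^2\sqrt L=o(L/\ln L)$. □

Put $R:=\sup\{\theta:\psi(\theta)\le m_p\}$. Then $\psi(R)\le m_p$ by monotone convergence, and $R=O(\ln L)$. All $2$-optimal parameters lie in $[-R,R]^d$.

**Lemma 2.4.** *Fix $K\in(1,2]$. Put $h:=\ln K/(16(d+L))$ and $H:=[-(1-h)R,(1-h)R]^d$. There is $\varepsilon>0$, depending only on $K$, for which the following hold.*

*(i) Suppose that for each $\lambda\in H$ one run produces a random variable $Y_\lambda\in[0,q]$, where $q\ge1$, with $0\le S(\lambda)-\mathbb E[Y_\lambda]\le\varepsilon p^2$. Then $qp^{-2}L^{O(1)}$ such runs suffice for a $(p,K)$-reliable search.*

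*(ii) If $\beta=\beta(p)>0$ tends to $0$ and $\psi((1+\beta)(1-h)R)=o(L)$, then*

$$\ln N(p,K)\le(2+o(1))L/\beta.\tag{2.8}$$

*Proof.* (i) Fix $R_0>0$ with $\psi(R_0)\le1$, so that $R_0\le R$. The grid $\mathcal G:=H\cap2hR_0\mathbb Z^d$ has $L^{O(1)}$ points. Let $\lambda^*$ be $K^{1/4}$-optimal. The points

$$(1-2h)\lambda^*+2h\xi,\qquad\xi\in[-R_0/2,R_0/2]^d,$$

form a cube in $H$ of side $2hR_0$, which meets $\mathcal G$. We have $S(\xi)\le e^{2\varphi(\xi)}\le e^{2d}$ and $S(\lambda^*)\ge p^2$. Log-convexity then bounds $S$ on this cube by $e^{4h(d+L)}S(\lambda^*)=K^{1/4}S(\lambda^*)$. So $\mathcal G$ contains a $\sqrt K$-optimal point.

For each $\lambda\in\mathcal G$, average $\lceil3|\mathcal G|q/(\varepsilon p)^2\rceil$ independent copies of $Y_\lambda$. Note that $\mathrm{Var}(Y_\lambda)\le qS(\lambda)\le qS(\lambda)^2/p^2$. By the Chebyshev inequality, with probability at least $2/3$ every average lies between $(1-2\varepsilon)S(\lambda)$ and $(1+\varepsilon)S(\lambda)$. Choose $\varepsilon<1/2$ with $(1+\varepsilon)/(1-2\varepsilon)\le\sqrt K$. The grid point with the smallest average is then $K$-optimal.

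(ii) We truncate the weights, as in Ionides [11], and take $Y_\lambda:=\min\{w_\lambda,q\}\mathbb 1_E$ under $\mathbb P$. The bias is at most

$$q^{-\beta}\,\mathbb E[w_\lambda^{1+\beta}]=q^{-\beta}e^{(1+\beta)\varphi(\lambda)+\varphi((1+\beta)\lambda)}=q^{-\beta}e^{o(L)}.$$

Thus (i) applies with $\ln q=(2+o(1))L/\beta$. □

**Remark 2.5.** For Brownian motion, $\psi(\theta)=\theta^2/2$. The step $s=1/2$ in Lemma 2.3 and the proof of Lemma 2.4(i) remain valid with $m_p=2L+4$. The bias bound with $\beta=1$ then allows $q=p^{-O(1)}$. Hence $N(p,K)\le p^{-O(1)}$ in that case.

## 3 Cost of the parameter search

### 3.1 The constrained case

**Theorem 3.1.** *Fix $K>1$.*

*(i) If $\alpha_+\ne\alpha_-$, then $N(p,K)=N^\circ(p,K)=\infty$ for all small $p$.*

*(ii) If $\alpha_+=\alpha_-<\infty$, then $\limsup_{p\downarrow0}\ln N(p,K)/L=\infty$.*

*(iii) If $\nu$ is symmetric, with $\Lambda$ bounded or not, then $\ln N(p,K)=O(L^2)$. Suppose in addition that $\nu$ has a density $f$ on $[1,\infty)$ such that, for some positive $\alpha,\kappa,c,C$,*

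$$cz^{-\kappa}\le e^{\alpha z}f(z)\le C/z,\qquad z\ge1.\tag{3.1}$$

*Then $\ln N(p,K)$ is of exact order $L^2$.*

*Proof.* (i) We may assume $\alpha_-<\alpha_+$. Fix $\alpha_-<\tau<r<\alpha_+$, then fix $x$ satisfying (2.5), and let $p\le\mathbb P(Z\ge x)$. The left side of (2.6) is infinite for every $y$. For a search with finitely many runs applied to $E_0$, the probability of picking a path in $\{Z\le-y\}$ tends to $0$ as $y\to\infty$. By Lemma 2.1, the search is not reliable.

(ii) Write $\alpha:=\alpha_\pm$ and fix $\varepsilon\in(0,1/4)$. Take $\tau=(1-2\varepsilon)\alpha$, $r=(1-\varepsilon)\alpha$, and a large fixed $x$ satisfying (2.5). Since $\mathbb E[e^{-\theta Z}]=\infty$ for $\theta>\alpha$, there are arbitrarily large $y$ with $\mathbb P(Z\le-y)\ge e^{-(1+\varepsilon)\alpha y}$. For such $y$, use the absence of atoms to choose $E_0\subseteq\{Z\ge x\}$ of probability $p:=e^{-4\varepsilon\alpha y}$.

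The left side of (2.6) is at least $e^{-3\varepsilon\alpha y}$, and the right side is $O(p)$. Lemma 2.1 and (2.3) give

$$\ln N(p,K)\ge\tau y-O(1)=\frac{1-2\varepsilon}{4\varepsilon}L-O(1).$$

Let $\varepsilon\downarrow0$.

(iii) For the upper bound we may assume $K\le2$, and we apply (2.8) with $\beta=h$.

Assume (3.1). Then $\psi'(\theta)\le C_1/(\alpha-\theta)$ on $[0,\alpha)$ for some $C_1$. This bound, and Lemma 2.2 with $k=1$ and $\theta=0$, give for large $u$

$$\psi(\alpha-1/u)=O(\ln u),\qquad\mathbb P(Z\ge u)\ge e^{-\alpha u-O(\ln u)}.\tag{3.2}$$

Put $b:=C_1+\ln K$ and

$$x=\frac L{2\alpha},\qquad r=\alpha-\frac bx,\qquad\tau=\alpha-\frac{2b}x,\qquad y=\frac{\alpha x^2}{2b}.$$

Then $\mathbb P(E_0)\ge p$ for small $p$. Condition (2.5) holds because $\psi(r)-\psi(\tau)\le C_1\ln2$. By symmetry and (3.2), the left side of (2.6) is at least

$$e^{-(\alpha-\tau)y-O(\ln y)}=e^{-\alpha x-O(\ln x)}.$$

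By (2.3), the right side is at most $e^{-2\alpha x+O(\ln x)}$. Hence $\ln N(p,K)\ge\tau y-\psi(\tau)-\ln3$, which is of order $L^2$. □

### 3.2 The unconstrained case

When $\Lambda=\mathbb R$, every indicator payoff of positive probability satisfies the hypotheses of Proposition 3.5 and Theorem 3.7 of [13].

**Theorem 3.2.** *Let $\Lambda=\mathbb R$ and fix $K>1$.*

*(i) We have*

$$\limsup_{p\downarrow0}\frac{\ln N(p,K)}{L\ln L/\ln\ln L}\ge2.$$

*(ii) If $\nu$ is symmetric and*

$$\lim_{\theta\to\infty}\frac{\theta\psi'(\theta)}{\psi(\theta)\ln\psi(\theta)}=\rho\in[1,\infty),\tag{3.3}$$

*then $\ln N(p,K)\sim2\rho\,L\ln L/\ln\ln L$ as $p\downarrow0$.*

If $\nu$ is symmetric with compact support, then $\psi'(\theta)/\psi(\theta)$ and $\ln\psi(\theta)/\theta$ both tend to $\max\operatorname{supp}\nu$. Thus $\rho=1$, and the constant in (i) cannot be improved.

Part (i) assumes no regularity of $\nu$, so we first locate tilts at which the Chernoff bound is accurate. For large $m$ put

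$$\ell:=\ln m,\qquad\delta:=\frac1{\ell(\ln\ell)^2},\qquad M:=\frac m\delta,\qquad U:=\ell-3\ln\ell.$$

Call a pair $(m,\theta)$ with $\theta>0$ *regular* if $m\le\psi(\theta)\le\psi((1+\delta)\theta)\le2m$.

**Lemma 3.3.** *Let $\Lambda=\mathbb R$.*

*(i) If $m$ is large, $\theta>0$ and $m\le\psi(\theta)\le2m$, then $\int_{\theta z\ge U}e^{\theta z}\nu(dz)\ge3m/4$.*

*(ii) For each fixed $b>0$, $\ln\mathbb P(\theta Z\ge bM)=-(b+o(1))M$ as $m\to\infty$ along regular pairs.*

*(iii) After replacing $X$ by $-X$ if necessary, there are regular pairs with $\psi(-\theta)\ge m$ and $m$ arbitrarily large.*

*Proof.* (i) By (2.2), $\theta=O(\ell)$. Since $g(u)\le u^2e^U/2$ for $u\le U$, the set $\{\theta z<U\}$ contributes $O(m/\ell)$ to (2.1). On its complement, $g(\theta z)\le e^{\theta z}$.

(ii) The upper bound is (2.3). For the lower bound, use $e^u\le2g(u)$ for $u\ge2$ to get

$$\int_{\theta z\ge\ell^2}e^{\theta z}\nu(dz)\le2e^{-\delta\ell^2}\psi((1+\delta)\theta)=o(m).$$

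By (i), the integral over $\{U\le\theta z<\ell^2\}$ is then at least $m/2$. Cover $[U,\ell^2)$ by at most $\ell^2$ unit intervals. The left endpoint $u\in[U,\ell^2]$ of one of them satisfies

$$\nu([a,\infty))\ge e^{-u}m/\ell^3,\qquad a:=u/\theta.$$

Here $a$ is bounded away from $0$, so $c_a=O(1)$. Let $k:=\lceil(bM+\theta c_a)/u\rceil$. Then $ku=bM+O(\ell^2)$ and $k\le m\ell$. Lemma 2.2 with exponent $0$ yields

$$\ln\mathbb P(\theta Z\ge bM)\ge-k(u+4\ln\ell)-O(1)=-(b+o(1))M.$$

(iii) We use the argument of Borel's growth lemma; see [10]. Put $\chi(\theta):=\min\{\psi(\theta),\psi(-\theta)\}$, and compute $\delta$ from $m=\chi(\theta)$. Suppose that $\chi((1+\delta)\theta)>2\chi(\theta)$ for all large $\theta$. The iteration $\theta_{j+1}=(1+\delta_j)\theta_j$ then gives $\chi(\theta_j)\ge2^j\chi(\theta_0)$, whence $\sum_j\delta_j<\infty$. So $\theta_j$ stays bounded while $\chi(\theta_j)\to\infty$, which is impossible.

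Therefore $\chi((1+\delta)\theta)\le2\chi(\theta)$ along a sequence $\theta\to\infty$. Along a subsequence the minimum on the left is attained by the same sign, which we may take to be positive. □

*Proof of Theorem 3.2.* (i) Fix $\varepsilon\in(0,1)$ and take the pairs of Lemma 3.3(iii). Set

$$\tau=\theta,\qquad r=(1+\delta)\theta,\qquad x=2M/\theta,\qquad p=e^{-2(1+\varepsilon)M}.$$

Then $(r-\tau)x=2m$ and $\psi(r)-\psi(\tau)\le m$, so (2.5) holds. By Lemma 3.3(ii), $\mathbb P(E_0)=e^{-(2+o(1))M}\ge p$.

Choose $\theta'\in(0,\theta]$ with $\psi(-\theta')=m$. Let $\gamma>0$ be a constant such that, for large $m$,

$$\int_{-\theta'z\ge\gamma\ell}e^{-\theta'z}\nu(dz)\ge m/2.\tag{3.4}$$

By Lemma 3.3(i) applied to $-X$, every $\gamma<1$ qualifies. Put

$$a=\gamma\ell/\theta',\qquad k=\lfloor4(1-\varepsilon)M/\ln\ell\rfloor,\qquad y=ka-c_a.$$

By (2.2), $\theta'=O(\ell)$ and $a$ is bounded away from $0$. Also $\ln(2k/m)\sim\ln\ell$. Lemma 2.2 applied to $-X$ gives

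$$\mathbb E[e^{-\tau Z};B]\ge\mathbb E[e^{-\theta'Z};B]\ge e^{-O(\ell)}\Big(\frac m{2k}\Big)^k=e^{-(4(1-\varepsilon)+o(1))M}.$$

Moreover $\tau y\ge\theta'y\sim\gamma k\ell$, so $x/y\to0$. The right side of (2.6) is therefore $e^{-(4+o(1))M}$, and (2.6) holds. Since $\mathbb P(B)\le e^{m-\theta'y}$ and $\ln L\sim\ell$, Lemma 2.1 gives

$$\ln N(p,K)\ge(1-o(1))\gamma k\ell=\Big(2\gamma\,\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)\frac{L\ln L}{\ln\ln L}.\tag{3.5}$$

Let $\varepsilon\downarrow0$ and $\gamma\uparrow1$.

(ii) Condition (3.3) says that the derivative of $\ln\ln\psi$ with respect to $\ln\theta$ tends to $\rho$. Hence, uniformly in $s\in[1/2,2]$,

$$\ln\psi(s\theta)=s^{\rho+o(1)}\ln\psi(\theta),\qquad\theta\to\infty.\tag{3.6}$$

As $\delta\ell\to0$, the pair $(\psi(\theta),\theta)$ is regular for every large $\theta$. Thus (3.5) holds as $p\downarrow0$ through all values, with $\theta'=\theta$.

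We claim that (3.4) now holds for every $\gamma<\rho$. Choose $s\in(1/2,1)$ with $(1-s)\gamma+s^\rho<1$. By (2.4) and (3.6),

$$\int_{|\theta z|<\gamma\ell}(\cosh\theta z-1)\,\nu(dz)\le s^{-2}e^{(1-s)\gamma\ell}\psi(s\theta)=o(m).$$

The claim follows by symmetry, since $2(\cosh u-1)\le e^{|u|}$. This proves the lower bound.

For the upper bound, assume $K\le2$ and put $\beta=(1-\varepsilon)\ln\ln L/(\rho\ln L)$. Since $\psi(R)=m_p$, (3.6) gives

$$\psi((1+\beta)R)=m_p(\ln L)^{1-\varepsilon+o(1)}=o(L).$$

Apply (2.8) and let $\varepsilon\downarrow0$. □

**Corollary 3.4.** *Under the standing assumptions, let $\hat\lambda_n$ be the output of any plain search with $n$ runs. Then for every $c>0$,*

$$\limsup_{n\to\infty}\ n^c\sup_E\mathbb E\big[V_E(\hat\lambda_n)-\inf V_E\big]=\infty.$$

*Proof.* By Theorems 3.1 and 3.2, $n:=\lceil p^{-3/c}\rceil<N(p,2)$ along a sequence $p\downarrow0$. For such $p$ there is an event $E$ with $\mathbb P(E)\ge p$ for which $\hat\lambda_n$ fails to be $2$-optimal with probability greater than $1/3$. A failure leaves an excess variance of at least $\inf S_E\ge p^2$, and $n^cp^2\to\infty$. □

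### 3.3 Polynomial budgets

Let $K_A(p):=\inf\{K>1:N(p,K)\le p^{-A}\}$ be the best factor that a plain search can guarantee with $p^{-A}$ runs. For symmetric Lévy measures, its exponent depends on $A$ alone.

**Theorem 3.5.** *Let $d=1$, let $\nu$ be symmetric, and let $A\ge2$. Then*

$$\limsup_{p\downarrow0}\frac{\ln K_A(p)}L=\eta:=\frac{2A}{(A+1)^2}.$$

*This exponent is attained by minimizing the empirical second moment over $[-(1-\eta)R,(1-\eta)R]$. The upper limit is a limit if (3.1) holds, or if $\Lambda=\mathbb R$ and (3.3) holds.*

**Lemma 3.6.** *Let $\nu$ be symmetric. There are an unbounded set $\mathcal M\subseteq(0,\infty)$ and positive numbers $\theta_M\in\Lambda$ such that, as $M\to\infty$ in $\mathcal M$,*

$$\psi(\theta_M)=o(M),\qquad\ln\mathbb P(\theta_MZ\ge bM)=-(b+o(1))M\quad\text{for each }b>0.$$

*Under (3.1) or (3.3), $\mathcal M$ can be taken to be a half-line.*

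*Proof.* If $\Lambda=\mathbb R$, use Lemma 3.3. Under (3.3), every large $m$ belongs to a regular pair, as shown above. Under (3.1), take $\theta_M=\alpha-1/M$ and use (3.2) and (2.3).

In the general case $\alpha:=\alpha_+<\infty$, let $0<\theta_i\uparrow\alpha$ with $\theta_i<\alpha$. By the definition of $\alpha$, there are $a_i\ge i+\psi(\theta_i)$ with $\nu([a_i,\infty))\ge e^{-(\alpha+1/i)a_i}$. Put $M=a_i^2$, $\theta_M=\theta_i$, and

$$k=\lceil(bM/\theta_i+c_{a_i})/a_i\rceil\sim ba_i/\alpha.$$

Lemma 2.2 with exponent $0$ gives

$$\ln\mathbb P(\theta_iZ\ge bM)\ge-k(\alpha+1/i)a_i-k\ln k-O(1)=-(b+o(1))M.$$

The reverse inequality is (2.3). □

*Proof of Theorem 3.5.* **Lower bound.** Fix $\varepsilon\in(0,1)$, and put $A':=(1+2\varepsilon)A$ and $\eta':=2A'/(A'+1)^2$. For $M\in\mathcal M$ set

$$r=\theta_M,\quad\tau=(1-\eta')r,\quad x=M/r,\quad y=A'x,\quad K=e^{(1-\varepsilon)\eta'M},\quad p=e^{-(1+\varepsilon)M}.$$

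For large $M$ we have $\mathbb P(E_0)\ge p$, $\tau y\ge\ln(2K)$, and (2.5). Up to $o(M)$, the logarithm of the left side of (2.6) is at least $-\eta'A'M$, and that of the right side is

$$\big[(1+1/A')(1-\varepsilon)\eta'-2+\eta'\big]M.$$

Since $\eta'(A'+2+1/A')=2$, the former exceeds the latter by $\varepsilon(1+1/A')\eta'M$. Lemma 2.1 gives $N(p,K)\ge e^{(A'-o(1))M}>p^{-A}$, so that $K_A(p)\ge K$. Let $\varepsilon\downarrow0$.

**Upper bound.** Write $a\lesssim b$ for $a\le e^{o(L)}b$. Let $\mathbb P(E)\ge p$, $S:=S_E$ and $n:=\lfloor p^{-A}\rfloor$. Let $\hat S(\lambda)$ be the average of $w_\lambda\mathbb 1_E$ over the $n$ paths, and let $\hat\lambda=\hat tR$ minimize this convex function subject to $|\hat t|\le1-\eta$. Fix a $2$-optimal $\lambda^*=t^*R$, so that $|t^*|\le1$.

Divide $E$ into cells $E^j:=E\cap\{j\le RZ<j+1\}$, $j\in\mathbb Z$. For $|t|\le1$,

$$e^{-tj-1}\le w_{tR}\le e^{-tj+1+m_p}\ \text{ on }E^j,\qquad\mathbb P(E^j)\le e^{m_p+1-|j|}.\tag{3.7}$$

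Since $\mathbb P(R|Z|>L+m_p+2)\le p/2$, we also have

$$S(tR)\gtrsim p^{1+|t|}.\tag{3.8}$$

Call a cell *heavy* if its probability is at least $L^2/n$, and *light* otherwise. By (3.7) there are $O(L)$ heavy cells. The Chebyshev and Markov inequalities show that the following hold with probability $1-O(1/L)$:

- every heavy cell receives at least half of its expected number of paths;
- $\hat S(0)\ge p/2$;
- $\hat S\le LS$ at the two points $\lambda^*$ and $(1-\eta)\lambda^*$.

On this event we bound the contributions of the cells to $S(\hat\lambda)$. By (3.7) and (2.7), the heavy cells together contribute

$$\lesssim\hat S(\hat\lambda)\le\hat S((1-\eta)\lambda^*)\lesssim p^{-\eta}S(\lambda^*).$$

By (3.7), the cells with $|j|>2L/\eta$ together contribute $\lesssim p^2\le S(\lambda^*)$.

There remain $O(L)$ light cells, and it suffices to treat each separately. Assume $\hat t\ge0$, the other case being its mirror image. A light cell with $j\ge0$ contributes $\lesssim p^A\le p^2$.

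Consider a light cell of positive probability with $j=-\zeta L<0$. Write its contribution as $e^{uL}S(\lambda^*)$ and put $b:=\max\{A,\zeta\}$. Then $\mathbb P(E^j)\lesssim p^b$, and so

$$e^{uL}S(\lambda^*)\lesssim e^{\hat t\zeta L}\mathbb P(E^j)\lesssim p^{\eta b}.\tag{3.9}$$

We show that $u\le\eta+o(1)$.

Suppose first that $t^*<0$. Since $\hat\lambda\ge0$, convexity makes $\hat S$ nonincreasing to the left of $0$. Hence $LS(\lambda^*)\ge\hat S(\lambda^*)\ge p/2$. By (3.9), $u\le1-\eta A+o(1)\le\eta+o(1)$.

Suppose next that $t^*\ge0$. Combining (3.9) with (3.8), and with $S(\lambda^*)\gtrsim e^{t^*\zeta L}\mathbb P(E^j)$, gives

$$u\le1+t^*-\eta b+o(1),\qquad u\le(\hat t-t^*)\zeta+o(1).$$

If $t^*\ge1-\eta$, the second inequality gives $u\le o(1)$. Otherwise it gives $u\le(1-\eta-t^*)b+o(1)$. Adding $b$ times the first inequality eliminates $t^*$ and yields

$$u\le\frac{2b}{1+b}-\eta b+o(1).$$

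The function $2b/(1+b)-\eta b$ is decreasing for $b\ge A$ and equals $\eta$ at $b=A$.

Summing over the cells, $S(\hat\lambda)\lesssim p^{-\eta}\inf S$. □

### 3.4 Simulation under the reversed tilt

**Theorem 3.7.** *Let $\nu$ be symmetric and fix $K>1$. There is a $(p,K)$-reliable search with at most $p^{-2}e^{O(L/\ln L)}$ runs, which assesses each candidate $\lambda$ using paths drawn from $\mathbb Q_{-\lambda}$. Moreover,*

$$\limsup_{p\downarrow0}\frac{\ln N^\circ(p,K)}L=2.$$

*The upper limit is a limit if (3.1) holds, or if $\Lambda=\mathbb R$ and (3.3) holds.*

*Proof.* For the upper bound we may assume $K\le2$. As in [15], $S_E(\lambda)=e^{2\varphi(\lambda)}\mathbb Q_{-\lambda}(E)$. So Lemma 2.4(i) applies to $Y_\lambda=e^{2\varphi(\lambda)}\mathbb 1_E$, sampled under $\mathbb Q_{-\lambda}$, with $q=e^{2dm_p}$.

For the lower bound, fix $\varepsilon\in(0,1)$. For large $M\in\mathcal M$ set

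$$r=\theta_M,\qquad\tau=(1-\varepsilon)r,\qquad x=y=M/r,\qquad p=e^{-(1+\varepsilon)M}.$$

Then $\mathbb P(E_0)\ge p$ and (2.5) holds. By symmetry,

$$\mathbb E[e^{-\tau Z};Z\le-x]\ge e^{\tau x}\mathbb P(E_0).$$

By (2.2), $x\to\infty$, so the finite measure $\mathbb E[e^{-\tau Z};\,\cdot\,]$ on paths of the first component is atomless on $\{Z\le-x\}$. Split this set into $J:=\lfloor e^{2\tau x}/(5K^2)\rfloor$ events of equal measure. Each of them satisfies (2.6).

By Lemma 2.1, a reliable free search applied to $E_0$ visits each of these events with probability at least $1/3$. With $n$ runs it visits at most $n$ of them, so $n\ge J/3$. Hence

$$\ln N^\circ(p,K)\ge2\,\frac{1-\varepsilon}{1+\varepsilon}\,L-O(1).$$

Let $\varepsilon\downarrow0$. □

## 4 Illustrations

**Example 4.1.** (Meixner jumps) Example 4.1 of [13] uses a Lévy density proportional to $e^{bz/a}/(z\sinh(\pi z/a))$, with $b=0$. Condition (3.1) holds with $\alpha=\pi/a$. Hence $\ln N(p,K)$ is of order $L^2$, while $N^\circ(p,K)=p^{-2+o(1)}$.

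For any skewness $b\ne0$ in $(-\pi,\pi)$, the endpoints $\alpha_\pm=(\pi\mp b)/a$ differ. Then no search with finitely many runs is reliable once $p$ is small. □

**Example 4.2.** (Gaussian jumps) In Example 4.2 of [13], $\nu$ is the standard normal law and $\psi(\theta)=e^{\theta^2/2}-1$. Condition (3.3) holds with $\rho=2$, so

$$\ln N(p,K)\sim\frac{4L\ln L}{\ln\ln L},\qquad\ln N^\circ(p,K)\sim2L.\qquad\square$$

**Example 4.3.** (A nonasymptotic bound) Let $\nu$ put mass $1/2$ at each of $\pm1$. Then $\psi(\theta)=\cosh\theta-1$, and for integers $k\ge0$,

$$\mathbb P(Z=k)=\mathbb P(Z=-k)=e^{-1}\sum_{j\ge0}\frac{2^{-2j-k}}{j!\,(j+k)!}.$$

Take $K=2$, $x=5$, $y=16$, $\tau=1.7$ and $r=2.3$. We have $10^{-4}<\mathbb P(Z\ge5)<1.1\times10^{-4}$.

The left side of (2.5) is $3$, and the right side is less than $2.91$. The left side of (2.6) exceeds $e^{26.2}2^{-16}/16!>1.7\times10^{-7}$, and the right side is less than $1.4\times10^{-7}$. Since $\mathbb P(Z\le-16)<3\times10^{-19}$, Lemma 2.1 gives

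$$N(10^{-4},2)>10^{18}.\qquad\square$$

## 5 Concluding remarks

For the processes considered here, the convergence results of [13] cannot be strengthened to a polynomial guarantee that is uniform over events, as long as the search simulates under the original measure. For symmetric Lévy measures, reversing the tilt restores a polynomial cost. Even the optimal cost $p^{-2}$ exceeds the order $1/p$ of crude Monte Carlo, so a guaranteed overall gain from finding a nearly optimal parameter requires information about the payoff.

Our bounds are worst-case statements about the variance, which is the criterion of [13]. A set of tiny probability can dominate the variance and yet seldom affect an estimate; see Bai et al. [5].

We have not treated dependent components or budget exponents $1<A<2$. Our upper bounds use empirical minimization, and we do not know whether a Robbins-Monro recursion attains them.

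## References

[1] Akyildiz, Ö.D., Míguez, J. (2019) Convergence rates for optimised adaptive importance samplers, arXiv:1903.12044.

[2] Arief, M., Bai, Y., Ding, W., He, S., Huang, Z., Lam, H., Zhao, D. (2021) Certifiable deep importance sampling for rare-event simulation of black-box systems, arXiv:2111.02204.

[3] Arouna, B. (2004) Robbins-Monro algorithms and variance reduction in finance, *Journal of Computational Finance*, **7**(2) 35-61.

[4] Badouraly Kassim, L., Lelong, J., Loumrhari, I. (2013) Importance sampling for jump processes and applications to finance, arXiv:1307.2218.

[5] Bai, Y., Huang, Z., Lam, H., Zhao, D. (2024) Overconservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation, *Management Science*, **70**(10).

[6] Ben Alaya, M., Hajji, K., Kebaier, A. (2014) Importance sampling and statistical Romberg method for Lévy processes, arXiv:1408.0898.

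[7] Ben Gal, E. (2026) Finite-sample lower bounds for estimating the relative variance in importance sampling, arXiv:2612.08027.

[8] Chatterjee, S., Diaconis, P. (2018) The sample size required in importance sampling, *Annals of Applied Probability*, **28**(2) 1099-1135.

[9] Glasserman, P., Wang, Y. (1997) Counterexamples in importance sampling for large deviations probabilities, *Annals of Applied Probability*, **7**(3) 731-746.

[10] Hayman, W.K. (1964) *Meromorphic Functions*, Clarendon Press, Oxford.

[11] Ionides, E.L. (2008) Truncated importance sampling, *Journal of Computational and Graphical Statistics*, **17**(2) 295-311.

[12] Jourdain, B., Lelong, J. (2009) Robust adaptive importance sampling for normal random vectors, *Annals of Applied Probability*, **19**(5) 1687-1718.

[13] Kawai, R. (2008) Optimal importance sampling parameter search for Lévy processes via stochastic approximation, *SIAM Journal on Numerical Analysis*, **47**(1) 293-307.

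[14] Lelong, J. (2013) Asymptotic normality of randomly truncated stochastic algorithms, *ESAIM: Probability and Statistics*, **17**, 105-119.

[15] Lemaire, V., Pagès, G. (2010) Unconstrained recursive importance sampling, *Annals of Applied Probability*, **20**(3) 1029-1067.

[16] Ryu, E.K., Boyd, S.P. (2014) Adaptive importance sampling via stochastic convex programming, arXiv:1412.4845.

[17] Sato, K. (1999) *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, Cambridge.

[18] Su, Y., Fu, M.C. (2002) Optimal importance sampling in securities pricing, *Journal of Computational Finance*, **5**(4) 27-50.
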